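# Two Channels Suffice: Maximal Adversarial Robustness from the Optimization Bias of Linear Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that gradient descent on a two-layer linear convolutional network finds a maximally robust classifier at every kernel size, provided the network has at least two channels. The attack it resists is bounded in a norm that moves from $\ell_2$ to Fourier-$\ell_\infty$ as the kernel grows. The result holds for almost every dataset and almost every initialization from which training fits the data. We prove that fitting is automatic with small steps for full-size kernels and for sufficiently overparametrized problems. Earlier guarantees of this kind required full-size kernels and assumed that the gradients converge in direction. Our argument has two parts. First, gradient descent on any two-layer linear network generically converges in direction to a second-order stationary point of the maximum margin problem. Second, with two channels every such point is globally optimal. The second channel is necessary: with one channel and any kernel size from $3$ to $d-2$, training fails to be maximally robust on open sets of datasets and initializations.

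## 1 Introduction

Many classifiers fit the same training set, and they can differ widely in how much adversarial perturbation they tolerate. The optimizer and the architecture decide which one is learned. Faghri et al. [1] made this precise for linear networks. Their Corollary 2 states that gradient descent on a two-layer linear convolutional network converges in direction to a classifier that is maximally robust to perturbations with bounded Fourier coefficients.

That corollary inherits two restrictions from the theorem of Gunasekar et al. [2] on which it rests. The kernel must be as large as the input. In addition, convergence of the loss, the parameter direction, the Fourier phases and the gradient direction is assumed. Yun et al. [3] removed some of these assumptions for gradient flow, and left the one on the gradient direction open. For smaller kernels, Jagadeesan et al. [4] characterized the predictors of minimum weight norm, but did not prove that training reaches them. The general theory of homogeneous networks gives only a first-order stationary point [5, 6], which need not be even a local optimum [7].

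Our main contribution is a guarantee of maximal robustness for every kernel size (Theorem 3.2). It replaces all convergence assumptions by a condition that can be checked at a single iterate. In the setting of [1], and in several others, we prove this condition as well (Corollary 3.6). With enough channels, the guarantee also covers two-dimensional kernels, padding, strides and color inputs.

We then show that the number of channels matters (Theorem 4.1). Networks with one and with two channels represent the same classifiers at the same minimum weight norm [4]. Even so, only the latter are guaranteed to become maximally robust under training.

## 2 Maximally Robust Convolutional Classifiers

Let $\{(x_i,y_i)\}_{i=1}^n$ be a dataset with $x_i\in\mathbb R^d$ and $y_i\in\{\pm1\}$, and put $z_i=y_ix_i$. "Almost every dataset" refers to Lebesgue measure on the inputs, with $n$ and the labels fixed. An unmarked $\|\cdot\|$ is the Euclidean or Frobenius norm.

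### 2.1 Maximally Robust Classifier

**Definition 2.1 (Maximally Robust Classifier [8, 1]).** Fix a norm on perturbations, with dual norm $\|\cdot\|_*$. The *robust radius* of $w\ne0$ is
$$\operatorname{rad}(w)=\min_i\langle w,z_i\rangle/\|w\|_* .$$
A linear classifier is *maximally robust* if it maximizes this radius.

If $w$ separates the data, then by the definition of the dual norm, $\operatorname{rad}(w)$ is the supremum of the $\varepsilon$ such that $y_i\langle w,x_i+\delta\rangle>0$ for all $i$ and all $\delta$ of norm at most $\varepsilon$.

### 2.2 Linear Convolutional Networks and the Patch Norm

**Definition 2.2 (Two-layer linear network).** A *patch map* is an injective linear map $M:\mathbb R^d\to\mathbb R^{P\times K}$. The network with kernel size $K$ and $C$ channels has parameters $\theta=(U,V)\in\mathbb R^{K\times C}\times\mathbb R^{P\times C}$ and computes
$$\langle V,M(x)U\rangle=\langle w(\theta),x\rangle .$$
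It is *circular* if $K\le P=d$ and $[M(x)]_{ik}=d^{-1/2}[x]_{(i-k)\bmod d}$ for $0\le i<d$ and $0\le k<K$.

The rows of $M(x)$ are the patches of $x$. Any convolution that reads every input coordinate has this form. The network of [1] is the circular one with $K=d$ and $C=1$.

**Definition 2.3 (Patch norm).** We set $\|\delta\|_M=\|M(\delta)\|_{\rm op}$ and denote the dual norm by $\|\cdot\|_{M*}$.

From now on, robustness refers to this norm. Write $\hat u\in\mathbb C^d$ for the unitary discrete Fourier transform of $u$, padded with zeros if necessary. In the circular case $M(x)u$ has Fourier coefficients $\hat x_j\hat u_j$, so
$$\|\delta\|_M^2=\max_{u\in\mathbb R^K,\ \|u\|=1}\ \sum_j|\hat u_j|^2|\hat\delta_j|^2 .$$
This is the largest energy of $\delta$ that a unit filter of length $K$ can pass. The norm equals $\|\delta\|/\sqrt d$ for $K=1$. For $K=d$ it equals the Fourier-$\ell_\infty$ norm $\|\hat\delta\|_\infty$.

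Define the symmetric operator $A(z)(U,V)=(M(z)^\top V,\,M(z)U)$. Put $A_i=A(z_i)$ and $A_q=\sum_iq_iA_i$. The margins are $f_i(\theta)=\langle w(\theta),z_i\rangle=\frac12\langle\theta,A_i\theta\rangle$.

**Definition 2.4 (Stationary points).** Consider minimizing $\frac12\|\theta\|^2$ subject to $f_i(\theta)\ge1$ for all $i$. A feasible $\theta$, with active set $I=\{i:f_i(\theta)=1\}$, is a *KKT point* if $\theta=A_\alpha\theta$ for some multiplier $\alpha\ge0$ supported on $I$. It is a *second-order KKT point* if in addition
$$\langle\Delta,A_\alpha\Delta\rangle\le\|\Delta\|^2\quad\text{for all }\Delta\in T:=\{A_i\theta:i\in I\}^\perp .\tag{1}$$

**Lemma 2.1 (Certificate of Maximal Robustness).** *If $\theta$ is a KKT point and $z=\sum_i\alpha_iz_i$ satisfies $\|z\|_M\le1$, then $w(\theta)$ is maximally robust.*

*Proof.* Let $s=\sum_i\alpha_i$. Every $w\neq0$ satisfies $s\min_i\langle w,z_i\rangle\le\langle w,z\rangle\le\|w\|_{M*}$, so $\operatorname{rad}(w)\le1/s$. On the other hand,
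$$\|w(\theta)\|_{M*}\le\|U\|\|V\|\le\tfrac12\|\theta\|^2=\sum_i\alpha_if_i(\theta)=s,$$
so $\operatorname{rad}(w(\theta))\ge1/s$. ∎

## 3 Implicit Robustness of Gradient Descent

We train with the exponential loss and a constant step size $\eta>0$:
$$\mathcal L(\theta)=\sum_ie^{-f_i(\theta)},\qquad\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t),\qquad w_t=w(\theta_t).$$

### 3.1 Gradient Descent at Every Kernel Size

We first recall the result to be improved. Our proofs do not use it.

**Theorem 3.1 (Full-Size Kernels; Gunasekar et al. [2, Theorem 2], Faghri et al. [1, Corollary 2]).** *Consider the circular network with $K=d$ and $C=1$, almost any separable dataset, almost any initialization, and step sizes obeying the local smoothness bound of [2]. Assume that:*

1. *the loss tends to zero;*
2. *the parameters converge in direction to a network that separates the data;*
3. *the phases of $\hat w_t$ converge;*
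4. *the gradients with respect to $w$ converge in direction.*

*Then the limit direction of $w_t$ is maximally robust to Fourier-$\ell_\infty$ perturbations.*

**Definition 3.1 (Fitting).** Let $\kappa=\max_i\|x_i\|_M=\max_i\|A_i\|_{\rm op}$. A run *fits the data* if at some step $t$
$$\mathcal L(\theta_t)\le e^{-4}\quad\text{and}\quad\eta\kappa^2\|\theta_t\|^2\mathcal L(\theta_t)\le\tfrac14 .\tag{2}$$

Assumptions 1 and 2 imply (2), since together they make the loss exponentially small in $\|\theta_t\|^2\to\infty$.

**Theorem 3.2 (Maximally Robust to Perturbations with Bounded Patch Norm).** *Suppose that one of the following holds.*

- *(a) The network is circular, $K$ is arbitrary, and $C\ge2$.*
- *(b) The network is circular, $K\in\{1,2,d\}$, and $C=1$.*
- *(c) The patch map is arbitrary and $C\ge K$.*

*For almost every dataset and every $\eta>0$, the following holds for almost every $\theta_0$. If the run fits the data, then $w_t/\|w_t\|$ converges to a classifier that is maximally robust with respect to $\|\cdot\|_M$.*

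We derive this from one result about the dynamics and one about the landscape. Let $q_t$ be the probability vector with entries $q_{t,i}=e^{-f_i(\theta_t)}/\mathcal L(\theta_t)$.

**Theorem 3.3 (Implicit Bias towards Second-Order Points).** *Fix any patch map and any $C$. For almost every dataset and every $\eta>0$:*

1. *Every run that fits the data converges in direction to a KKT point $\theta^*$ with a unique multiplier $\alpha$. With $\lambda=1/\sum_i\alpha_i$,*
$$q_t\to\lambda\alpha,\qquad\eta\mathcal L(\theta_t)\sim\frac1{2\lambda t\log t},\qquad\|\theta_t\|^2\sim\frac{2\log t}\lambda .$$
2. *The initializations for which the run fits the data and $\theta^*$ violates (1) form a null set.*

The proof is in Appendices A.1–A.3. The gradient with respect to $w$ is $-\mathcal L\sum_iq_{t,i}z_i$, so Part 1 establishes assumption 4 of Theorem 3.1.

Part 2 does not follow from the usual saddle avoidance theorems, because the iterates diverge and approach no fixed point. We instead use an exact linear recursion for the difference of two runs. Near a saddle direction, a difference in the unstable cone would grow faster than the runs themselves.

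**Theorem 3.4 (No Spurious Second-Order Points).** *In each of the cases (a)–(c), and for every dataset, every second-order KKT point satisfies $\|\sum_i\alpha_iz_i\|_M\le1$.*

The proof is in Appendix A.4.

*Proof of Theorem 3.2.* By Theorem 3.3, outside a null set of initializations, a run that fits the data converges in direction to a second-order KKT point $\theta^*$. The map $w$ is continuous and homogeneous, and $w(\theta^*)\ne0$. Hence $w_t$ converges in direction to $w(\theta^*)$. This classifier is maximally robust by Theorem 3.4 and Lemma 2.1. ∎

### 3.2 When Training Fits the Data

**Proposition 3.5 (Fitting with Small Steps).** *Let the data be linearly separable. In each case below, the run from $\theta_0$ fits the data for all $\eta$ below a positive threshold that depends on $\theta_0$ and the data.*

- *(i) The network is circular with $K=d$, and $\theta_0$ is outside a null set.*
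- *(ii) $M(z)$ has rank $K$ for every $z$ in the convex hull of the $z_i$, and $\theta_0$ is outside a null set.*
- *(iii) $U_0^\top U_0-V_0^\top V_0$ has $K$ positive eigenvalues.*

*For circular networks, the rank condition in (ii) holds for almost every dataset with $n\le d-K+1$.*

The proof is in Appendix A.5. Condition (iii) holds whenever $U_0$ has rank $K$ and $V_0$ is small enough.

**Corollary 3.6 (Maximal Robustness with No Assumption on the Trajectory).** *Consider a circular network with either $K=d$, or $C\ge2$ and $n\le d-K+1$. Draw $\theta_0$ from any distribution with a density. For almost every separable dataset, the probability that $w_t$ converges in direction to a maximally robust classifier tends to $1$ as $\eta\to0$. The same holds for any patch map with $C\ge K$ if $\theta_0$ has a density and satisfies (iii) almost surely.*

*Proof.* By Proposition 3.5 and dominated convergence, the probability of fitting tends to $1$. By Theorem 3.2, for each $\eta$ the probability of fitting without reaching a maximally robust classifier is zero. ∎

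## 4 One Channel Is Not Enough

**Theorem 4.1 (Failure with a Single Channel).** *Consider the circular network with $C=1$ and $3\le K\le d-2$. There is a nonempty open set of separable datasets of size $n=d$ with the following property. For every $\eta>0$, there is a nonempty open set of initializations from which the run fits the data and $w_t/\|w_t\|$ converges to a classifier that is not maximally robust with respect to $\|\cdot\|_M$.*

The proof is in Appendix A.6. In particular, the failure has positive probability under Gaussian initialization. It is a failure of optimization, since one channel can represent every linear classifier. The normalized margin has a strict local maximum that traps the run.

## 5 Related Work

**Implicit bias of linear convolutional networks.** Besides full-size kernels, Yun et al. [3] treat arbitrary kernels when there is a single training point. The regularizer of Jagadeesan et al. [4] is $2\|w\|_{M*}$ in our notation. They proved that it does not depend on $C$, and hypothesized that the outcome of gradient descent does not either. In terms of the robust radius attained, Theorem 3.2 confirms this for $C\ge2$, and Theorem 4.1 shows that it can fail for $C=1$. Case (c) of Theorem 3.2 includes matrix factorization, for which Gunasekar et al. [9] obtained the maximum nuclear norm margin under convergence assumptions.

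**Homogeneous networks.** Convergence in direction to a KKT point is due to Lyu and Li [5] and Ji and Telgarsky [6]. See Cai et al. [10] for discrete steps. Appendix A.1 reproves it in the quantitative form we need, using their ideas of a smoothed margin and a Łojasiewicz inequality. Gunasekar et al. [2, Section 4] suspected that the limit is a higher-order stationary point. Vardi et al. [7] exhibited limits that are not local optima, and asked how likely these are under random initialization. Theorem 3.3 addresses both questions at second order for two-layer linear networks.

**Genericity and saddle avoidance.** Generic nondegeneracy of multipliers is classical under perturbations of the objective and the right-hand sides [11, 12]. Appendix A.2 proves a version in which only the data vary. Our use of relative entropy to track $q_t$ is related to the dual analysis of linear models in [13]. Invariant cones are a standard tool of stable manifold theory, which also underlies the avoidance of finite saddle points [14].

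**Landscapes of factorized problems.** Case (c) of Theorem 3.4 is the rank-deficiency argument for Burer–Monteiro factorizations [15]. The algebraic step in case (a) adapts the proof by Legat, Yuan and Parrilo [16] that sums of two univariate squares have no spurious second-order points. Our contribution there is the reduction from the margin problem. Kohn et al. [17] found non-global local minima of the training loss for linear convolutional networks, while Theorem 4.1 concerns the margin of runs whose loss tends to zero.

## 6 Conclusion

For two-layer linear convolutional networks, the kernel size determines the attack against which gradient descent is maximally robust. Two channels guarantee this robustness in the circular case, and one channel in general does not.

**Limitations.** We treat two layers, the exponential loss and constant step sizes, whereas Theorem 3.1 allows varying steps. As in [1], robustness is measured on the training set and a null set of datasets is excluded. Outside the cases of Proposition 3.5, fitting remains a hypothesis. We do not decide the case $C=1$, $K=d-1\ge3$.

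## References

1. F. Faghri, S. Gowal, C. Vasconcelos, D. J. Fleet, F. Pedregosa, N. Le Roux. Bridging the gap between adversarial robustness and optimization bias. arXiv:2102.08868.
2. S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Implicit bias of gradient descent on linear convolutional networks. arXiv:1806.00468.
3. C. Yun, S. Krishnan, H. Mobahi. A unifying view on implicit bias in training linear neural networks. arXiv:2010.02501, revised version.
4. M. Jagadeesan, I. Razenshteyn, S. Gunasekar. Inductive bias of multi-channel linear convolutional networks with bounded weight norm. arXiv:2102.12238.
5. K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. arXiv:1906.05890.
6. Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.
7. G. Vardi, O. Shamir, N. Srebro. On margin maximization in linear and ReLU networks. arXiv:2110.02732.
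8. A. Ben-Tal, L. El Ghaoui, A. Nemirovski. *Robust Optimization*. Princeton, 2009.
9. S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. arXiv:1802.08246.
10. Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey, P. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. ICML, 2025.
11. J. Spingarn, R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.*, 1979.
12. D. Drusvyatskiy, A. Ioffe, A. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 2016.
13. Z. Ji, M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. ALT, 2021.
14. J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
15. M. Journée, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 2010.
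16. B. Legat, C. Yuan, P. Parrilo. Low-rank univariate sum of squares has no spurious local minima. arXiv:2205.11466.
17. K. Kohn, T. Merkh, G. Montúfar, M. Trager. Geometry of linear convolutional networks. arXiv:2108.01538.
18. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.

## Appendix A: Proofs

We write $\bar\theta=\theta/\|\theta\|$, and $\Gamma(\theta)=\min_i\langle\bar\theta,A_i\bar\theta\rangle$ for the normalized margin. The symbols $c,c_1,c_2,\dots$ denote positive constants independent of $t$.

### A.1 Convergence in Direction

For a run, put
$$F_t=-\log\mathcal L(\theta_t),\quad\rho_t=\|\theta_t\|,\quad h_t=\eta\mathcal L(\theta_t),\quad k_t=\kappa^2h_t\rho_t^2,\quad\gamma_t=2F_t/\rho_t^2 .$$
The update is $\theta_{t+1}=\theta_t+h_tA_{q_t}\theta_t$. Condition (2) reads $F_t\ge4$ and $k_t\le1/4$.

Decompose $A_{q_t}\bar\theta_t=\nu_t\bar\theta_t+\zeta_t$ with $\zeta_t\perp\bar\theta_t$. Since $f_i(\theta_t)=F_t-\log q_{t,i}$,
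$$\gamma_t\le\Gamma(\theta_t)\le\nu_t\le\gamma_t+2\rho_t^{-2}\log n,\qquad\nu_t\le\kappa .\tag{3}$$

**Lemma A.1.** *Take any dataset and suppose (2) holds at $t=0$. Then for all $t$,*
$$\Gamma(\theta_t)\ge(1-3k_0)\gamma_0,\qquad\|\bar\theta_{t+1}-\bar\theta_t\|\le k_0 .$$
*Moreover, $\rho_t\to\infty$, $k_t\to0$, $\sum_th_t=\infty$, and $\gamma_t$ and $\nu_t$ tend to a common limit $\lambda>0$. The direction $\bar\theta_t$ converges, and $\theta^*=\sqrt{2/\lambda}\lim\bar\theta_t$ is a KKT point with a multiplier $q^*/\lambda$, where $q^*$ is a probability vector. For inactive $i$, we have $q_{t,i}\le e^{-c\rho_t^2}$ for large $t$.*

*Proof.* **One step.** Suppose (2) holds at time $t$, and drop this index. From $4\le F\le\kappa\rho^2/2$ we get $h\kappa\le k/8\le1/32$.

The function $-\log\mathcal L$ has gradient $A_q\theta$. Its Hessian is $A_q-\operatorname{Cov}_{i\sim q}(A_i\theta)$, which has norm at most $\kappa+\kappa^2\|\theta\|^2$. Along the step, the parameter norm is at most $\frac{33}{32}\rho$. Taylor's theorem therefore gives
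$$\big|F_{t+1}-F-h\|A_q\theta\|^2\big|\le kh\|A_q\theta\|^2 .\tag{4}$$
Put $b=2h\nu+2h\|\zeta\|^2/\nu$. Using $\gamma\le\nu$, we obtain
$$\frac{F_{t+1}}F\ge1+(1-k)b,\qquad\frac{\rho_{t+1}^2}{\rho^2}=1+2h\nu+\frac{h\nu b}2\le1+\frac{3b}2 .\tag{5}$$
Thus $F_{t+1}-F\ge3b$ and $\rho_{t+1}^4/\rho^4\le e^{3b}$. It follows that $k\rho^2=\eta\kappa^2\rho^4e^{-F}$ does not increase. Since $F$ and $\rho$ increase, (2) holds at all later times, and $k_t\le k_0\rho_0^2/\rho_t^2$.

Now divide the two ratios in (5). Using $h\nu/2\le k/16$ and $1\le\rho_{t+1}^2/\rho^2\le(33/32)^2$, we get
$$\gamma_{t+1}/\gamma\ge1+h\|\zeta\|^2/\kappa-3kh\nu .\tag{6}$$
We also have $\|\bar\theta_{t+1}-\bar\theta\|\le h\|\zeta\|\le k_0$. Finally, $\rho_{t+1}\ge(1+h\nu)\rho$ gives
$$\rho^{-2}-\rho_{t+1}^{-2}\ge h\nu\rho^{-2},\qquad\rho^{-1}-\rho_{t+1}^{-1}\ge\tfrac12h\nu\rho^{-1}.\tag{7}$$

**The margin.** By (7), $\sum_tk_th_t\nu_t\le k_0$. Then (6) gives $\gamma_t\ge(1-3k_0)\gamma_0\ge\gamma_0/4$.

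If $\rho_t$ were bounded, $h_t\nu_t$ would be bounded below and $\rho_t$ would grow geometrically. So $\rho_t\to\infty$ and $k_t\to0$. From $\rho_{t+1}\le(1+\kappa h_t)\rho_t$ we get $\sum h_t=\infty$. From (7) we get $\sum h_t/\rho_t<\infty$.

Let $G_t=\gamma_t-3\kappa k_0\rho_0^2/\rho_t^2$. By (6) and (7),
$$G_{t+1}-G_t\ge c\,h_t\|\zeta_t\|^2 .$$
So $G_t$ increases to a limit $\lambda>0$. By (3), $\gamma_t$, $\Gamma(\theta_t)$ and $\nu_t$ have the same limit.

**The direction.** Consider the polynomial $\Psi(\bar\theta,p)=\sum_ip_i^2\langle\bar\theta,A_i\bar\theta\rangle$ on the product of two unit spheres. Łojasiewicz's gradient inequality and compactness give $\beta\in[\frac12,1)$ such that $|\Psi-\lambda|^\beta\le c_1\|\nabla\Psi\|$ wherever $|\Psi-\lambda|$ is small. Here $\nabla$ is the gradient on the product of spheres.

At the point $(\bar\theta_t,\sqrt{q_t})$, the value of $\Psi$ is $\nu_t$ and its gradient in $\bar\theta$ is $2\zeta_t$. Its gradient in $p$ has squared norm $16\rho_t^{-4}\operatorname{Var}_{i\sim q_t}(\log q_{t,i})=O(\rho_t^{-4})$. Since $\nu_t-G_t=O(\rho_t^{-2})$, for large $t$ we have
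$$(\lambda-G_t)^\beta\le c_2(\|\zeta_t\|+\rho_t^{-1}).$$
If also $\|\zeta_t\|\ge\rho_t^{-1}$, concavity gives
$$(\lambda-G_t)^{1-\beta}-(\lambda-G_{t+1})^{1-\beta}\ge(1-\beta)\frac{G_{t+1}-G_t}{(\lambda-G_t)^\beta}\ge c_3h_t\|\zeta_t\| .$$
At all other times, $h_t\|\zeta_t\|\le h_t/\rho_t$. Hence $\sum h_t\|\zeta_t\|<\infty$, and $\bar\theta_t$ converges.

The point $\theta^*$ is feasible because $\Gamma(\theta_t)\to\lambda$. The bound for inactive $i$ follows from $q_{t,i}\le\exp(\min_jf_j(\theta_t)-f_i(\theta_t))$. Since $\sum h_t=\infty$, there is a subsequence along which $\zeta_t\to0$ and $q_t$ tends to some $q^*$. This $q^*$ is supported on the active set and satisfies $A_{q^*}\theta^*=\lambda\theta^*$. ∎

### A.2 Proof of Theorem 3.3, Part 1

**Lemma A.2.** *For almost every dataset, only finitely many multipliers occur at KKT points. Moreover, at every KKT point the vectors $A_i\theta$, $i\in I$, are linearly independent, and $\alpha_i>0$ for all $i\in I$.*

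*Proof.* Fix a nonempty index set $I$ and write $Z=(z_i)_{i\in I}$. Let $\Sigma_I$ be the algebraic set of triples $(Z,\theta,\alpha)$, with $\alpha\in\mathbb R^I$ of arbitrary sign, such that
$$\theta=\sum_{i\in I}\alpha_iA(z_i)\theta,\qquad\langle w(\theta),z_i\rangle=1\quad(i\in I).$$
Let $Y\subset\mathbb R^{2|I|d}$ be its image under $(Z,\theta,\alpha)\mapsto(Z,\Xi)$, where $\Xi_i=\alpha_iw(\theta)$. By definable choice and cell decomposition [18], $Y$ is a finite union of semialgebraic $C^2$ manifolds, on each of which a preimage can be chosen as a $C^2$ function.

On such a manifold, differentiating the constraints gives $\langle A(z_i)\theta,\mathrm d\theta\rangle=-\langle w(\theta),\mathrm dz_i\rangle$. Therefore
$$\mathrm d\big(\tfrac12\|\theta\|^2\big)=-\sum_{i\in I}\langle\Xi_i,\mathrm dz_i\rangle .$$
Taking the exterior derivative shows that the symplectic form $\mathrm d\Xi\wedge\mathrm dZ$ vanishes on the manifold. Its dimension is thus at most $|I|d$. Consequently, the fiber of $Y$ over almost every $Z$ is finite.

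The point $(Z,\Xi)$ determines $\alpha_i=\langle\Xi_i,z_i\rangle$. It also determines $w(\theta)$, because $\alpha\ne0$. So for almost every $Z$, only finitely many pairs $(\alpha,w(\theta))$ arise from $\Sigma_I$. Applying this to every $I$ proves the first claim.

A linear dependence among the active vectors $A_i\theta$ would give a whole line of values of $\alpha$ in $\Sigma_I$, which is impossible. Finally, suppose $\alpha_j=0$ for an active $j$. Then $w(\theta)$ belongs to the finite set arising from $\Sigma_{I\setminus\{j\}}$, which does not depend on $z_j$. The equation $\langle w(\theta),z_j\rangle=1$ confines $z_j$ to finitely many hyperplanes. By Fubini's theorem, this happens only for a null set of datasets. ∎

Fix a dataset as in Lemma A.2 and a run that fits it. Apply Lemma A.1 from the time at which (2) holds. The multiplier $\alpha=q^*/\lambda$ is unique by linear independence. Consider the relative entropy
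$$\mathrm{KL}_t=\sum_{i\in I}q_i^*\log\frac{q_i^*}{q_{t,i}}=\sum_{i\in I}q_i^*\big(\log q_i^*+f_i(\theta_t)\big)-F_t .$$
Expanding the quadratics $f_i$ and using (4),
$$\mathrm{KL}_{t+1}-\mathrm{KL}_t=-h_t\rho_t^2\big(\langle A_{q_t-q^*}\bar\theta^*,A_{q_t}\bar\theta^*\rangle+o(1)\big).$$
We have $\langle A_{q_t-q^*}\bar\theta^*,A_{q^*}\bar\theta^*\rangle=\lambda(\nu_t-\lambda)+o(1)=o(1)$. So the inner product in the display equals $\|A_{q_t-q^*}\bar\theta^*\|^2+o(1)$. Linear independence and the decay of the inactive weights now give
$$\mathrm{KL}_{t+1}-\mathrm{KL}_t\le-h_t\rho_t^2\big(c\|q_t-q^*\|^2-o(1)\big).$$

Fix $\epsilon>0$. Whenever $\mathrm{KL}_t\ge\epsilon$, the distance $\|q_t-q^*\|$ is bounded below. At such times, once $t$ is large, $\mathrm{KL}_t$ decreases by at least a fixed multiple of $h_t\rho_t^2$. At other times it increases by at most $o(1)$, since $h_t\rho_t^2\to0$. As $\sum h_t\rho_t^2=\infty$, we conclude that $\limsup\mathrm{KL}_t\le\epsilon$. By Pinsker's inequality, $q_t\to q^*$.

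Equation (4) now gives
$$F_{t+1}-F_t\sim\lambda^2h_t\rho_t^2\sim2\lambda\eta F_te^{-F_t}\to0 .$$
Hence the increments of $e^{F_t}/F_t$ tend to $2\lambda\eta$. Thus $e^{F_t}/F_t\sim2\lambda\eta t$ and $F_t\sim\log t$. The stated asymptotics follow from $h_t=\eta e^{-F_t}$ and $\rho_t^2=2F_t/\gamma_t$. ∎

### A.3 Proof of Theorem 3.3, Part 2

There are finitely many multipliers, so we may fix one. This fixes $\lambda$, $q^*$ and $I=\operatorname{supp}\alpha$. Put $h_t^\circ=1/(2\lambda t\log t)$.

Let $\theta^*$ be a KKT point with this multiplier that violates (1). Then the compression of $A_{q^*}$ to $T$ has largest eigenvalue $\mu>\lambda$. Let $T_1$ be its eigenspace. Choose $\mu'\in(\lambda,\mu)$ larger than all other eigenvalues of the compression.

Let $J$ act as $+1$ on $T_1$ and as $-1$ on $T_1^\perp$, and put $Q(\xi)=\langle J\xi,\xi\rangle$. Write $\xi^\perp$ for the component of $\xi$ in $T^\perp$. The form $\langle J\xi,A_{q^*}\xi\rangle-\mu'Q(\xi)$ is positive definite on $T$. By Young's inequality,
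$$\langle J\xi,A_{q^*}\xi\rangle-\mu'Q(\xi)\ge c_1\|\xi\|^2-c_2\|\xi^\perp\|^2\quad\text{for all }\xi .\tag{8}$$

For $\epsilon>0$ and an integer $\tau\ge2$, let $X(\theta^*,\epsilon,\tau)$ be the closed set of points $\theta_\tau$ whose subsequent iterates satisfy, for all $t\ge\tau$,
$$\|\bar\theta_t-\bar\theta^*\|\le\epsilon,\quad\|q_t-q^*\|\le\epsilon,\quad\Big|\frac{h_t}{h_t^\circ}-1\Big|\le\epsilon,\quad\Big|\frac{\lambda\rho_t^2}{2\log t}-1\Big|\le\epsilon,\quad q_{t,i}\log t\le\epsilon\ \ (i\notin I).$$
We claim that this set is null for some $\epsilon=\epsilon(\theta^*)$ and all large $\tau$. The implied constants below do not depend on $\epsilon$, on $\tau$, or on the runs.

**The difference of two runs.** Take two runs $\theta_t,\theta_t'$ that start in this set at time $\tau$. Let $\delta_t=\theta_t'-\theta_t$ and $m_t=(\theta_t'+\theta_t)/2$. Put $r_i=\eta e^{-f_i(\theta_t)}=h_tq_{t,i}$, and define $r_i'$ likewise.

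Because $f_i$ is quadratic, $f_i(\theta_t')-f_i(\theta_t)=\langle A_im_t,\delta_t\rangle$. By the mean value theorem, $r_i'-r_i=-\tilde r_i\langle A_im_t,\delta_t\rangle$ for some $\tilde r_i$ between $r_i$ and $r_i'$. Subtracting the two updates gives the exact identity
$$\delta_{t+1}=\Big(\mathrm{Id}+A_{(r+r')/2}-\sum_i\tilde r_i\,(A_im_t)(A_im_t)^\top\Big)\delta_t .\tag{9}$$
Here $A_{(r+r')/2}=h_t^\circ(A_{q^*}+O(\epsilon))$ and $\|m_t\|^2\asymp\log t$. The terms with $i\notin I$ are $O(\epsilon h_t^\circ)$. For $i\in I$ we have $\tilde r_i\asymp h_t^\circ$, because $q_i^*>0$.

**A moving frame.** Both runs satisfy $\theta_{t+1}=(1+\lambda h_t^\circ)\theta_t+O(\epsilon h_t^\circ\sqrt{\log t})$. Hence
$$\bar m_t=\bar\theta^*+O(\epsilon),\qquad\bar m_{t+1}-\bar m_t=O(\epsilon h_t^\circ).$$
By linear independence and Gram–Schmidt, there is a smooth family of orthogonal matrices $\Omega(v)$, for $v$ near $\bar\theta^*$, such that $\Omega(\bar\theta^*)=\mathrm{Id}$ and $\Omega(v)$ maps $\operatorname{span}\{A_iv:i\in I\}$ onto $T^\perp$. In the variable $\xi_t=\Omega(\bar m_t)\delta_t$, equation (9) becomes
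$$\xi_{t+1}=\big(\mathrm{Id}+h_t^\circ A_{q^*}-B_t+O(\epsilon h_t^\circ)\big)\xi_t .$$
The matrix $B_t$ is symmetric and positive semidefinite, with kernel $T$. Its nonzero eigenvalues are of order $h_t^\circ\log t\asymp1/t$.

**Growth in a cone.** We have $JB_t=-B_t$ and $\|B_t\|^2=o(h_t^\circ)$. Together with (8), this gives
$$Q(\xi_{t+1})-(1+2\mu'h_t^\circ)Q(\xi_t)\ge2h_t^\circ\Big[\big(c_1-O(\epsilon)-o(1)\big)\|\xi_t\|^2+(c_3\log t-c_2)\|\xi_t^\perp\|^2\Big].$$
The right side is nonnegative once $\epsilon$ is small and $\tau$ is large. If $Q(\xi_\tau)>0$, then
$$\|\delta_t\|^2\ge Q(\xi_t)\ge Q(\xi_\tau)\prod_{s=\tau}^{t-1}(1+2\mu'h_s^\circ).$$
For fixed $\tau$, the product grows like $(\log t)^{\mu'/\lambda}$. This contradicts $\|\delta_t\|^2=O(\log t)$, so $Q(\xi_\tau)\le0$.

For small $\epsilon$, a nonzero $\delta_\tau\in T_1$ would give $Q(\xi_\tau)>0$, since $\Omega(\bar m_\tau)=\mathrm{Id}+O(\epsilon)$. Thus $X(\theta^*,\epsilon,\tau)$ meets each translate of $T_1$ in at most one point. By Fubini's theorem it is null, as claimed.

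**Back to the initialization.** The open balls of radius $\epsilon(\theta^*)$ around the directions $\bar\theta^*$ cover all the directions under consideration. Choose a countable subcover. By Part 1 and Lemma A.1, a fitting run that converges to one of these directions has $\theta_\tau\in X(\theta^*,\epsilon(\theta^*),\tau)$ for some member of the subcover and all large $\tau$.

It remains to show that preimages of null sets under $\theta\mapsto\theta-\eta\nabla\mathcal L(\theta)$ are null. The Jacobian determinant of this map is analytic, and it tends to $1$ along $s\theta^*$ as $s\to\infty$. So the map is a local diffeomorphism outside a null set, which suffices. The exceptional initializations therefore lie in a countable union of null sets. ∎

### A.4 Proof of Theorem 3.4

Let $\mathcal P_\ell$ denote the real polynomials of degree at most $\ell$. The following lemma adapts [16].

**Lemma A.3.** *Let $\sigma$ be a linear functional on $\mathcal P_{2\ell}$. Let $a_1,a_2\in\mathcal P_\ell$ satisfy $\sigma(a_1\mathcal P_\ell)=\sigma(a_2\mathcal P_\ell)=0$. Suppose that all $b_1,b_2\in\mathcal P_\ell$ with $a_1b_1+a_2b_2=0$ satisfy $\sigma(b_1^2+b_2^2)\ge0$, with equality only if $\sigma(b_1\mathcal P_\ell)=\sigma(b_2\mathcal P_\ell)=0$. Then $\sigma(b^2)\ge0$ for all $b\in\mathcal P_\ell$.*

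*Proof.* If $\beta_1a_1+\beta_2a_2=0$ for some nonzero $\beta\in\mathbb R^2$, take $(b_1,b_2)=(\beta_1b,\beta_2b)$.

Otherwise, view the polynomials as binary forms and change variables linearly so that $\deg a_1=\ell$. Write $a_1=gp_1$ and $a_2=gp_2$ with $p_1,p_2$ coprime. Then $e:=\deg p_1\ge1$ and $\deg p_2\le e$.

Every $f\in\mathcal P_{\ell+e}$ equals $p_1b_1+p_2b_2$ for some $b_1,b_2\in\mathcal P_\ell$. To see this, choose $b_2$ of degree less than $e$ with $p_2b_2\equiv f\pmod{p_1}$, and divide the difference by $p_1$. So $\sigma$ vanishes on all multiples of $g$ in $\mathcal P_{2\ell}$. It therefore descends to the algebra $\mathcal A=\mathbb R[s]/(g)$. If $g$ is constant, then $\sigma=0$ and we are done.

Put $p=p_1^2+p_2^2$. Apply the hypothesis to $(hp_2,-hp_1)$ with $\deg h<\deg g$. It gives $\sigma(h^2p)\ge0$ for all $h\in\mathcal A$. Since $p_1$ and $p_2$ are coprime, equality forces $\sigma(h\mathcal A)=0$.

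The algebra $\mathcal A$ is a product of factors $\mathbb R[s]/(\phi^r)$ with $\phi$ irreducible. It suffices to show that $\sigma$ is nonnegative on the squares in each factor. Within a factor, a unit that is a square modulo $\phi$ is a square, because the binomial series terminates on nilpotent elements.

If $\phi$ is linear, then $p$ is positive at its root, so $p$ is the square of a unit. Every square in the factor then has the form $h^2p$, and $\sigma$ is nonnegative on it.

If $\phi$ is quadratic, then $-1$ is a square in the factor. Taking $h=1$ and $h=\sqrt{-1}$ in this factor gives two opposite inequalities. So equality holds for $h=1$, and $\sigma$ vanishes on the whole factor. ∎

Now let $\theta=(U,V)$ be a second-order KKT point. Put $z=\sum_i\alpha_iz_i$ and $S=\mathrm{Id}-M(z)^\top M(z)$. We must show that $S\succeq0$.

The KKT equations give $V=M(z)U$ and $SU=0$. Write a direction as $\Delta=(D,\,M(z)D+E)$. Expanding,
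$$\|\Delta\|^2-\langle\Delta,A(z)\Delta\rangle=\langle D,SD\rangle+\|E\|^2 .\tag{10}$$
Let $w'(\theta)$ denote the derivative of $w$. If $w'(\theta)\Delta=0$, then $\Delta\in T$, so (10) is nonnegative.

**Case (c).** If $U$ has rank $K$, then $S=0$. Otherwise, since $C\ge K$, there is a unit vector $\beta$ with $U\beta=0$, and then also $V\beta=0$. For any $u\in\mathbb R^K$, the choice $D=u\beta^\top$, $E=0$ has $w'(\theta)\Delta=0$. Thus $\langle u,Su\rangle\ge0$.

**Circular networks.** Let $\hat U$ denote the Fourier transform of each column of $U$, and similarly for the other matrices. Then $\hat w_j=\sum_l\hat V_{jl}\overline{\hat U_{jl}}$. The $j$th Fourier coefficient of $w'(\theta)\Delta$ is
$$\hat z_jR_j(D)+\sum_l\hat E_{jl}\overline{\hat U_{jl}},\qquad\text{where } R_j(D)=2\operatorname{Re}\sum_l\hat D_{jl}\overline{\hat U_{jl}} .\tag{11}$$
Define $E(D)$ by
$$\hat E_{jl}=-\hat z_jR_j(D)\,\hat U_{jl}\Big/\sum_{l'}|\hat U_{jl'}|^2 .$$
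If the denominator vanishes, then $R_j(D)=0$, and we set $\hat E_{jl}=0$. The matrix $E(D)$ is real, depends linearly on $R(D)$, and makes (11) vanish. Hence $\langle D,SD\rangle+\|E(D)\|^2$ is a positive semidefinite quadratic form in $D$. A zero of such a form lies in its kernel, so
$$R(D)=0\ \Longrightarrow\ \langle D,SD\rangle\ge0,\ \text{ with equality only if }SD=0 .\tag{12}$$

Split $\mathbb R^K$ into the subspaces $\mathcal E^\pm=\{u:u_{K-1-k}=\pm u_k\}$. Put $\omega_j=2\pi j/d$ and $s_j=\cos\omega_j$. For $u\in\mathcal E^+$, the number $e^{\mathrm i(K-1)\omega_j/2}\hat u_j$ is a real combination of cosines of multiples of $\omega_j/2$. For $u\in\mathcal E^-$, it is $\mathrm i$ times a real combination of sines. The Chebyshev identities therefore give linear isomorphisms $u\mapsto a_u$ from $\mathcal E^\pm$ onto $\mathcal P_{\ell_\pm}$ such that
$$\hat u_j\overline{\hat v_j}=\pi_\pm(s_j)\,a_u(s_j)\,a_v(s_j)\qquad(u,v\in\mathcal E^\pm),\tag{13}$$
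with the following degrees and weights.

| $K$ | $\ell_+$ | $\pi_+(s)$ | $\ell_-$ | $\pi_-(s)$ |
|---|---|---|---|---|
| $2m+1$ | $m$ | $1$ | $m-1$ | $1-s^2$ |
| $2m$ | $m-1$ | $1+s$ | $m-1$ | $1-s$ |

For $u$ and $v$ of opposite parity, $\operatorname{Re}(\hat u_j\overline{\hat v_j})=0$. Since
$$\langle u,Sv\rangle=\sum_j(1-|\hat z_j|^2)\operatorname{Re}(\hat u_j\overline{\hat v_j}),$$
the matrix $S$ preserves $\mathcal E^+$ and $\mathcal E^-$. In particular, both parity components of each column of $U$ lie in $\ker S$.

**Case (a).** Fix a sign and put $\sigma(f)=\sum_j(1-|\hat z_j|^2)\pi_\pm(s_j)f(s_j)$. Let $a_1,a_2$ represent the $\mathcal E^\pm$ components of the first two columns of $U$. Given $b_1,b_2\in\mathcal P_{\ell_\pm}$, let $D$ have the corresponding elements of $\mathcal E^\pm$ as its first two columns, and zeros elsewhere. Then
$$R_j(D)=2\pi_\pm(s_j)(a_1b_1+a_2b_2)(s_j),\qquad\langle D,SD\rangle=\sigma(b_1^2+b_2^2).$$
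By (12), the hypotheses of Lemma A.3 hold. So $S\succeq0$ on both $\mathcal E^+$ and $\mathcal E^-$.

**Case (b).** If $K\le2$, each $\mathcal E^\pm$ has dimension at most one. If $U$ has a nonzero component in it, then $S$ vanishes on it. Otherwise $R$ vanishes on it, and (12) applies.

If $K=d$, then $SU=0$ reads $(1-|\hat z_j|^2)\hat U_j=0$ for all $j$. Suppose $|\hat z_j|>1$ for some $j$. Then the cosine $D$ of frequency $j$ has $R(D)=0$ and $\langle D,SD\rangle<0$, contradicting (12). ∎

### A.5 Proof of Proposition 3.5

Consider the gradient flow from $\theta_0$. It exists for all time, because $\|\dot\theta\|\le\kappa\mathcal L(\theta_0)\|\theta\|$. It suffices to show that its loss tends to zero. Indeed, gradient descent converges to the flow on bounded time intervals as $\eta\to0$. For all small $\eta$ it then reaches loss at most $e^{-4}$ at a point whose norm is bounded independently of $\eta$, and (2) follows.

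With $z=\sum_iq_iz_i$, the flow satisfies
$$\dot U=\mathcal L\,M(z)^\top V,\qquad\dot V=\mathcal L\,M(z)U,\qquad\frac{\mathrm d}{\mathrm dt}\frac1{\mathcal L}=\|M(z)U\|^2+\|M(z)^\top V\|^2 .\tag{14}$$
Separability bounds $\|z\|$ away from zero. As in [3], we use conserved quantities. In particular, $U^\top U-V^\top V$ is constant.

**(i)** Each quantity $|\hat U_{jl}|^2-|\hat V_{jl}|^2$ is constant, and all are nonzero for almost every $\theta_0$. So the last expression in (14) is at least $c\|z\|^2$, and $\mathcal L\to0$.

**(ii)** By compactness of the convex hull, the last expression in (14) is at least $c\|U\|^2$. Suppose $\mathcal L\not\to0$. Then $\int\|U\|^2\,\mathrm dt<\infty$. Since $\|V\|^2-\|U\|^2$ is constant, the function $\log(1+\|U\|^2)$ is Lipschitz in time. It is also integrable, so $U\to0$.

The trajectory is therefore bounded. By Łojasiewicz's theorem on analytic gradient flows, it converges to a critical point $(0,V)$. Let $\tilde z=\sum_iz_i$ and $D\ne0$. At that point, the Hessian of $\mathcal L$ in the direction $(\epsilon D,M(\tilde z)D)$ equals $-2\epsilon\|M(\tilde z)D\|^2+O(\epsilon^2)$. This is negative for small $\epsilon>0$.

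For a $C^1$ map with everywhere invertible Jacobian, the points whose orbits converge to a fixed point with a Jacobian eigenvalue of modulus greater than one form a null set [14]. Applying this to the time-one map of the flow proves (ii).

**(iii)** We have $U^\top U\succeq U_0^\top U_0-V_0^\top V_0$, so $UU^\top\succeq c\,\mathrm{Id}$. Thus $\|M(z)U\|^2\ge c\|M(z)\|^2$, which is bounded below because $M$ is injective.

For the last claim, suppose $M(z)u=0$ with $u\ne0$ in a circular network. Then $\hat z$ is supported on the zeros of $\hat u$, of which there are at most $K-1$. So $z$ lies in one of finitely many real subspaces of dimension at most $K-1$. If $n+K-1\le d$, almost every tuple $(z_i)$ is linearly independent modulo each of these subspaces. Its convex hull then avoids all of them. ∎

### A.6 Proof of Theorem 4.1

We use the notation of (13). Put $m=\lfloor K/2\rfloor$, $N=\lfloor d/2\rfloor$ and $\ell=\ell_+$. The assumption on $K$ gives $\ell\ge1$ and $N\ge m+1$. The nodes satisfy $1=s_0>s_1>\dots>s_N\ge-1$.

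For real weights $\mu_0,\dots,\mu_N$, define the symmetric form
$$S_\mu(u,v)=\sum_{j=0}^N\mu_j\operatorname{Re}(\hat u_j\overline{\hat v_j}).$$
Let $\mathcal E_0^+=\{u\in\mathcal E^+:\hat u_0=0\}$, which corresponds to $(1-s)\mathcal P_{\ell-1}$. The weight $\mu_0$ does not affect pairings with $\mathcal E^-$ or with $\mathcal E_0^+$.

We will use Finsler's lemma: if a quadratic form is positive definite on the kernel of a positive semidefinite form, then adding a large multiple of the latter makes it positive definite.

**Step 1: a form that is positive definite on $\mathcal E^-$ and takes a negative value on $\mathcal E_0^+$.** Let $b(s)=\prod_{j=1}^{\ell-1}(s-s_j)$. By Lagrange interpolation, choose $\mu_\ell,\dots,\mu_{m+1}$ so that
$$\sum_{j=\ell}^{m+1}\mu_j(1-s_j)b(s_j)^2f(s_j)=\begin{cases}f(2)&\text{for all }f\in\mathcal P_1,\text{ if }K\text{ is odd},\\ f(2)+f(-2)&\text{for all }f\in\mathcal P_2,\text{ if }K\text{ is even}.\end{cases}$$
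Set $\mu_1=\dots=\mu_{\ell-1}=W$, and set the remaining weights to zero.

The element $(1-s)b$ of $\mathcal E_0^+$ has value $-1$ for odd $K$ and $-6$ for even $K$. Now consider the nonzero elements of $\mathcal E^-$ whose polynomials vanish at $s_1,\dots,s_{\ell-1}$. For odd $K$ they are the multiples of $b$, which has value $3$. For even $K$ they have the form $bf$ with $f\in\mathcal P_1$, and have value $f(2)^2+f(-2)^2>0$. By Finsler's lemma, $S_\mu$ is positive definite on $\mathcal E^-$ for large $W$.

**Step 2: a kernel vector.** The two properties in Step 1 are open in $(\mu_1,\dots,\mu_N)$. When $S_\mu$ is nondegenerate on $\mathcal E_0^+$, there is a unique $u\in\mathcal E^+$ with $a_u(1)=1$ that is $S_\mu$-orthogonal to $\mathcal E_0^+$.

The determinant on $\mathcal E_0^+$ and the values $a_u(s_j)$, $1\le j\le\ell$, are rational functions of $\mu$. None of them vanishes identically. To see this, note that $\pi_+>0$ at $s_0,\dots,s_{\ell+1}$, and let $\mu$ be the indicator of $\{1,\dots,\ell+1\}\setminus\{j\}$. Then $S_\mu$ is positive definite on $\mathcal E_0^+$, and $a_u$ vanishes exactly at those $\ell$ nodes.

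After a small perturbation of the weights from Step 1, we may therefore assume that $a_u\ne0$ at $s_0,\dots,s_\ell$. Choose $\mu_0$ so that $S_\mu(u,u)=0$, and rescale $u$ so that $\|u\|=1$. Then $u\in\ker S_\mu$.

Define $R$ by (11) with $U=u$. If $R(D)=0$, the polynomial of the $\mathcal E^+$ component of $D$ has $\ell+1$ roots, so it is zero. Hence $\ker R=\mathcal E^-$, and $S_\mu$ is positive definite on $\ker R$.

**Step 3: the trapping point.** For small $\epsilon>0$, define $z\in\mathbb R^d$ by
$$\hat z_{\pm j}=(1-\epsilon\mu_j/n_j)^{1/2}\qquad(0\le j\le N),$$
where $n_j\in\{1,2\}$ is the number of distinct residues $\pm j$ modulo $d$. Then $\mathrm{Id}-M(z)^\top M(z)=\epsilon S_\mu$. So $\theta^*=(u,M(z)u)$ satisfies $A(z)\theta^*=\theta^*$.

If $w'(\theta^*)\Delta=0$, then (11) gives $\|E\|^2\ge c\|R(D)\|^2$, with $c$ independent of small $\epsilon$. By (10) and Finsler's lemma, for small $\epsilon$,
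$$\langle\Delta,(\mathrm{Id}-A(z))\Delta\rangle>0\quad\text{for all nonzero }\Delta\in\ker w'(\theta^*).\tag{15}$$

Let $w^*=w(\theta^*)$. Then $\hat w_j^*=\hat z_j|\hat u_j|^2$ and $\langle w^*,z\rangle=1$. The vector whose Fourier coefficients all equal $1$ has patch norm $1$. Testing against it gives
$$\|w^*\|_{M*}\ge\sum_j\hat z_j|\hat u_j|^2=1-\tfrac\epsilon2S_\mu(u,u)+O(\epsilon^2)=1+O(\epsilon^2).$$
On the one-point dataset $\{z\}$, the radius of $w^*$ is thus at most $1+O(\epsilon^2)$. The maximal radius is $\|z\|_M$, which is at least $1+c\epsilon$ because $S_\mu$ has a negative eigenvalue. Fix $\epsilon$ so small that (15) holds and $w^*$ is not maximally robust on $\{z\}$.

**Step 4: the dataset.** Let $z_i=z+v_i$, where $v_1,\dots,v_d$ are the vertices of a small regular simplex centered at $0$ in the hyperplane $(w^*)^\perp$. By continuity, $w^*$ is still not maximally robust. We have $\Gamma(\theta^*)=1$. With $\Pi$ the orthogonal projection onto the hyperplane,
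$$\min_if_i(\theta)\le\langle w(\theta),z\rangle-c\|\Pi w(\theta)\| .$$

We claim that $\bar\theta^*$ is a strict local maximum of $\Gamma$ on the unit sphere. Otherwise, there are nonzero $\Delta_k\perp\theta^*$ tending to zero with $\Gamma(\theta^*+\Delta_k)\ge1$. These satisfy
$$\tfrac12\langle\Delta_k,(\mathrm{Id}-A(z))\Delta_k\rangle+c\big\|\Pi\big(w'(\theta^*)\Delta_k+w(\Delta_k)\big)\big\|\le0 .$$
Any limit point $\Delta$ of $\Delta_k/\|\Delta_k\|$ then has $\Pi w'(\theta^*)\Delta=0$ and $\langle\Delta,(\mathrm{Id}-A(z))\Delta\rangle\le0$. Since $w'(\theta^*)\theta^*=2w^*$, subtracting a suitable multiple of $\theta^*$ from $\Delta$ gives a nonzero vector in $\ker w'(\theta^*)$. The value of the quadratic form is unchanged, which contradicts (15).

**Step 5: trapping.** Choose $r>0$ so small that the following two statements hold.

- No unit $\theta$ with $\|\theta-\bar\theta^*\|\le2r$ has $w(\theta)$ zero or maximally robust.
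- On the part $r\le\|\theta-\bar\theta^*\|\le2r$ of the unit sphere, the maximum $\Gamma_1$ of $\Gamma$ satisfies $0<\Gamma_1<\Gamma(\theta^*)$.

By compactness, both statements persist on an open neighborhood of the dataset. Fix a dataset in this neighborhood and any $\eta>0$.

For $\theta_0=s\theta^*$ with $s\to\infty$, we have $F_0\to\infty$, $k_0\to0$ and $\gamma_0\to\Gamma(\theta^*)$. So there is a nonempty open set of $\theta_0$ that satisfy (2) together with
$$\|\bar\theta_0-\bar\theta^*\|<r,\qquad k_0<r,\qquad(1-3k_0)\gamma_0>\Gamma_1 .$$
By Lemma A.1, the direction $\bar\theta_t$ moves by less than $r$ per step and always has $\Gamma(\theta_t)>\Gamma_1$. It can neither enter the annulus nor jump over it. By the same lemma it converges, and its limit lies within distance $r$ of $\bar\theta^*$. The limiting classifier is therefore not maximally robust. ∎
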